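# Quantum Unconstrained Submodular Maximization: Ratio 1/2 with Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number of quantum value queries needed to maximize a nonnegative submodular function on $n$ elements. Jiang, Sun, Yao, Ye, Zhang and Zhang recently obtained expected ratio $1/2-\varepsilon$ with $O(\varepsilon^{-4}\log(n/\varepsilon)\log(1/\varepsilon))$ queries. We improve the dependence on accuracy exponentially, to $O(\log n\cdot\log^4(1/\varepsilon))$ queries. With $O(\log^5 n)$ queries the loss disappears, and the expected ratio is at least $1/2$. We also prove that every fixed ratio above $1/4$ requires $\Omega(\log n/\log\log n)$ quantum queries. For every fixed ratio strictly between $1/4$ and $1/2$, this determines the query complexity up to a factor $O(\log\log n)$.

The algorithm never estimates a gradient accurately. It follows strong signals and collects weak ones in a residual vector. A rigidity theorem for nearly tight instances shows that any correlation between this vector and an optimal set can be doubled repeatedly, unless a good solution appears first.

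## 1 Introduction

A set function is submodular if the marginal value of each element decreases as the surrounding set grows. Cut functions of graphs and digraphs are the standard non-monotone examples. In unconstrained submodular maximization, we have value queries to a submodular $f:2^N\to\mathbb R_{\ge0}$ with $|N|=n\ge2$. The goal is a set whose value is close to $\mathrm{OPT}=\max_S f(S)$.

**Classical thresholds and query complexity.** A uniformly random set has expected ratio $1/4$, and any fixed ratio above $1/2$ needs exponentially many queries [FMV11]. Double greedy attains $1/2$ with $O(n)$ queries [BFNS15]. Every fixed ratio above $1/4$ needs $\Omega(n/\log n)$ classical queries [LFKK22].

**Quantum value queries.** Jiang et al. [JSY+26] showed that a two-query phase experiment carries information about all $n$ marginals. They deduced expected ratio $1/2-\varepsilon$ with $O(\varepsilon^{-4}\log(n/\varepsilon)\log(1/\varepsilon))$ quantum queries. This is an exponential speedup for fixed $\varepsilon$, but it gives no speedup over double greedy once $\varepsilon\le n^{-1/4}$. Their work leaves open whether the speedup extends to ratio $1/2$ itself. It also leaves open whether the number of queries must grow with $n$ at all.

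### 1.1 Our results

We use the exact reversible digital oracle of [JSY+26]. All query bounds hold on every execution path. As in that work, operations between queries are not counted.

**Theorem 1.1.** *Let $f:2^N\to\mathbb R_{\ge0}$ be submodular.*

1. *For $0<\varepsilon<1/10$, a quantum algorithm returns $S$ with $\mathbb Ef(S)\ge(1/2-\varepsilon)\mathrm{OPT}$ using $O(\log n\cdot\log^4(1/\varepsilon))$ queries.*
2. *For an absolute constant $c>0$, a quantum algorithm using $O(\log^5n)$ queries returns $S$ with*
$$\mathbb Ef(S)\ge\Big(\frac12+\frac{c}{\sqrt n\log n}\Big)\mathrm{OPT}.$$

Thus the exponential separation holds at the full double-greedy ratio. By [JSY+26, Corollary 10.6], polynomially many queries cannot achieve more than $1/2+O(\sqrt{\log n/n})$. The lower-order term in part 2 is therefore optimal up to logarithmic factors.

**Theorem 1.2.** *Fix $\alpha>1/4$. A quantum algorithm with $\mathbb Ef(S)\ge\alpha\,\mathrm{OPT}$ on every nonnegative submodular function needs $\Omega_\alpha(\log n/\log\log n)$ queries. This holds even for directed cut functions with $O_\alpha(\log n)$-bit integer values.*

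We do not determine the exact power of $\log n$ needed at ratio $1/2$.

### 1.2 Related work

**Quantum marginal estimation.** The closest work is [JSY+26]. We use its phase experiment, its zero-response detector and its method of sampling Fourier frequencies. Our optimization procedure is different.

**Parallel and online double greedy.** Double greedy has parallel versions [CFK19, ENV18] and an online version [RW18]. Li, Liu and Vondrák [LLV20] showed that it beats $1/2$ whenever the random set falls short of $1/2$. Our analysis uses a related dichotomy.

Ene and Nguyen [EN26] achieve $1/2-\varepsilon$ in $O(\log(1/\varepsilon))$ classical rounds with $O(n/\varepsilon+n\log n)$ queries. Their key inequality reduces the problem to online linear optimization over $[1/4,3/4]^N$, and our Lemma 3.2 has the same form. Their inequality integrates gradients up to the corners of the cube, where the quantum signal vanishes. Ours uses seven interior points. Their analysis also needs mean-square gradient error of order $\varepsilon$ in the early rounds, whereas we use samples with constant relative noise.

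**Other tools.** Learners that lose exponentially little against abstaining appear in [EKMW08, KP11], and Lemma 6.1 is a potential argument of that kind. The counting step in Lemma 8.1 is due to Goemans; see [Rad98].

### 1.3 Technique overview

#### 1.3.1 The algorithm

The coordinates of one quantum gradient sample may be correlated. Following correlated noise loses value, and averaging its variance down to $\varepsilon$ costs $1/\varepsilon$ samples. We instead run a cautious learner, which loses exponentially little to noise but ignores weak signals. Its remaining loss is a small multiple of the correlation between an optimal set and a known bounded vector, which we call a *hint*.

Let $M$ measure how far the instance is from being tight for ratio $1/2$, together with the algorithm's gain over a random set. We prove that, up to total error $O(M)$, the gradient obeys several inequalities satisfied by the cut function of a bipartite graph. These allow us to halve the magnitude of a hint while nearly preserving its correlation. Rescaling then doubles the correlation.

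Correlation cannot double indefinitely, so the initial correlation is at most $M$ times a logarithmic factor. A slightly biased learner earns a surplus $\Omega(M)$, which pays for the resulting loss.

#### 1.3.2 The lower bound

We hide signs at $\Theta(\log n)$ weight scales. Once the frequencies of $Q$ phase queries are fixed, their signed sums reach only $O(Q\log Q)$ scales. At every other scale, correlating with the hidden signs is exponentially unlikely. This bound survives summation over all frequency sequences.

### 1.4 Paper structure

Section 2 fixes notation. Sections 3 and 4 give the double-greedy inequality and the gradient sampler. Section 5 proves rigidity, Section 6 amplifies hints, and Section 7 proves Theorem 1.1. Section 8 proves Theorem 1.2.

## 2 Preliminaries and oracle model

### 2.1 Submodularity and notation

A scalar in place of a vector denotes a constant vector. Products, quotients, inequalities and scalar functions of vectors are coordinatewise. We write $v_W=\sum_{i\in W}v_i$ and $\langle u,v\rangle_W=\sum_{i\in W}u_iv_i$. Also $x^+=\max\{x,0\}$, and $\operatorname{clip}$ truncates to $[-1,1]$.

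Let $R(q)$ contain each $i$ independently with probability $q_i$. Put $F(q)=\mathbb Ef(R(q))$ and $G_i(S)=f(S\cup\{i\})-f(S\setminus\{i\})$. Then $\partial_iF(q)=\mathbb EG_i(R(q))$, and submodularity gives
$$x\le x'\quad\Longrightarrow\quad\nabla F(x)\ge\nabla F(x').\tag{2.1}$$
In particular, $F$ is concave along nonnegative directions. For scalar $t$, put $h(t)=\nabla F(t)$.

We may assume $\mathrm{OPT}>0$. Fix an optimal set $O$ with complement $\bar O$. Let $\sigma$ be $+1$ on $O$ and $-1$ on $\bar O$. The vector $(p|q)$ agrees with $p$ on $O$ and with $q$ on $\bar O$, so $F(1|0)=\mathrm{OPT}$. *Reflection* means replacing $F(x)$ by $F(1-x)$ and $O$ by $\bar O$. It preserves all our assumptions.

The accuracy parameter $K$ is an even integer exceeding a large absolute constant. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\mathrm{negl}$ for a quantity bounded by $Ce^{-cK}\mathrm{OPT}$.

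### 2.2 Oracle model and quantum tools

A query applies $|S,z\rangle\mapsto|S,z\oplus\operatorname{enc}f(S)\rangle$, for a public finite exact encoding of the values. Other unitaries, random sampling and arithmetic are free.

**Lemma 2.1** ([JSY+26, Lemmas 4.1, 4.6 and 5.1]).

1. *Let $q\in(0,1)^N$, $\lambda\in\mathbb R$ and $\chi_i=4q_i(1-q_i)$. Two queries produce signs $Y_i\in\{\pm1\}$, for all $i$ at once, with $\mathbb EY_i=\sqrt{\chi_i}\,\mathbb E\sin(\lambda G_i(R(q)))$.*
2. *Two queries also produce bits, for all $i$ at once, with means $\chi_i\,\mathbb E\sin^2(\lambda G_i(R(q))/2)$.*
3. *Let $B$ be eight times the largest value of $K$ independent uniform sets. Then $\mathrm{OPT}\le B\le8\,\mathrm{OPT}$ with probability at least $1-(6/7)^K$.*

No independence between coordinates is assumed. Until the end of Section 7, we condition on a value of $B$ in this range.

## 3 An interior double-greedy inequality

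We first compare the double-greedy potential of the cube with that of a smaller, shifted box.

**Lemma 3.1.** *Let $F$ be any multilinear function satisfying (2.1), and let $O$ be any set. Take $0<\delta\le1/4$ and $y\in[-1,1]^N$. Put $p=\delta(2+y)$, $p'=1-\delta(2-y)$, and*
$$a_i=\begin{cases}\partial_iF(\delta)&y_i\le\frac12,\\ \partial_iF(p)&y_i>\frac12,\end{cases}\qquad b_i=\begin{cases}\partial_iF(1-\delta)&y_i\ge-\frac12,\\ \partial_iF(p')&y_i<-\frac12.\end{cases}$$
*Let $m=\nabla F(p)+\nabla F(p')$ and $z=m+(1-y)a+(1+y)b$. Then*
$$F(1|0)+\frac{F(0)+F(1)}2\le F(p'|p)+\frac{F(p)+F(p')}2+\frac\delta2\Big(\langle\sigma-y,z\rangle-\langle y^2,a-b\rangle\Big).$$

*Proof.* Note that $\delta\le p\le p'\le1-\delta$. For $i\in O$, let $\gamma_i$ be the average of $\partial_iF$ on the segment from $(\delta|\delta)$ to $(p|\delta)$. By (2.1), $\partial_iF(p)\le\gamma_i\le\partial_iF(\delta)$. Moreover, $\partial_iF\le\gamma_i$ on the segment from $(p'|\delta)$ to $(1|\delta)$. Since $(p-\delta)-(1-p')=\delta(2y-1)$,
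$$F(p|\delta)+F(p'|\delta)-F(\delta)-F(1|\delta)\ge\delta\langle2y-1,\gamma\rangle_O\ge\delta\langle2y-1,a\rangle_O.$$
Concavity and (2.1) also give
$$\begin{aligned}
F(1|\delta)&\ge(1-\delta)F(1|0)+\delta F(1),\\
F(\delta)&\ge F(\delta|0)+\delta a_{\bar O}\ge\delta F(1|0)+(1-\delta)F(0)+\delta a_{\bar O},\\
F(p)+F(p'|p)&\ge F(p|\delta)+F(p'|\delta)+\delta\langle1+y,m\rangle_{\bar O}.
\end{aligned}$$
Adding the four inequalities yields
$$F(1|0)+(1-\delta)F(0)+\delta F(1)\le F(p)+F(p'|p)+\delta\langle1-2y,a\rangle_O-\delta\big((1+y)m+a\big)_{\bar O}.$$
Reflection, with $-y$ in place of $y$, gives
$$F(1|0)+\delta F(0)+(1-\delta)F(1)\le F(p')+F(p'|p)+\delta\big((1-y)m+b\big)_O-\delta\langle1+2y,b\rangle_{\bar O}.$$
Average these two bounds. For either value of $\sigma_i$, coordinate $i$ contributes $\frac\delta2[(\sigma_i-y_i)z_i-y_i^2(a_i-b_i)]$. ∎

Put $V=h(1/8)-h(7/8)\ge0$.

**Lemma 3.2.** *For every $y\in[-1,1]^N$,*
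$$\mathrm{OPT}\le2F\big(\tfrac12+\tfrac y4\big)+\tfrac12\langle\sigma-y,Z(y)\rangle-\tfrac1{48}\langle V,y^2\rangle.$$
*Here $Z_i(y)$ is a convex combination of the values of $\partial_iF$ at seven points of $[\frac1{24},\frac{23}{24}]^N$. The points are common to all $i$. Both points and weights are explicit functions of $y$.*

*Proof.* Apply Lemma 3.1 with $\delta=1/24$. Then $p\le1/8$ and $p'\ge7/8$, so $a-b\ge V$.

Since $p'-p=5/6$, the function $\tilde F(x)=F(p+\frac56x)$ takes the values $F(p),F(p'),F(p'|p)$ at $0,1,(1|0)$. Apply Lemma 3.1 to $\tilde F$ with $\delta=1/4$ and the same $y$, and discard its nonpositive last term. Both inner endpoints equal $r=\frac12+\frac y4$, and $p+\frac56r=r$.

Now chain the two inequalities. In each coordinate, the gradient weights are nonnegative and sum to $\frac1{12}+\frac5{12}=\frac12$. The two applications use four and three points, respectively. ∎

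## 4 A bounded quantum gradient sampler

We need samples with exponentially small bias, and with a range adapted to each coordinate. Put $t_*=1/(24K)$ and
$$H_i=\max\{h_i(t_*),-h_i(1-t_*)\}=\max_{t_*\le t\le1-t_*}|h_i(t)|.$$

### 4.1 Algorithm description

**Algorithm 1: Calibration and sampling.**

*Calibration, performed once.*

1. Let $\chi_*=4t_*(1-t_*)$. Consider the scales $b=2^{j-K}B/n$ for $0\le j\le K+\lceil\log_2n\rceil$.
2. At each scale, run the bit experiment of Lemma 2.1 $\lceil16K/\chi_*\rceil$ times at $q=t_*$, and equally often at $q=1-t_*$. Each run uses an independent centered Cauchy frequency of scale $1/b$. *Flag* $b$ for $i$ if at least $K$ of the bits of $i$ equal one.
3. Let $b_i$ be twice the largest scale flagged for $i$, or the smallest scale if none is flagged. Put $\tau_i=12b_i$.

*Sample $X(q)$, for $q\in[\frac1{24},\frac{23}{24}]^N$.* For each distinct value $b$ among the $b_i$:

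1. Draw a positive odd $k$ with probability $8/(\pi^2k^2)$, and run the sign experiment with $\lambda=k\pi/(2b)$.
2. For every $i$ with $b_i=b$, set $X_i(q)=(-1)^{(k-1)/2}\,bY_i/\sqrt{\chi_i}$.

### 4.2 Analysis of the sampler

**Theorem 4.1.** *Calibration uses $O(K^2(K+\log n))$ queries, and each sample uses $O(K+\log n)$. There is a vector $\beta$, depending only on $f$ and $\tau$, such that every fresh sample satisfies*
$$|X(q)|\le\tau/4,\qquad\big|\mathbb E[X(q)\mid\text{history}]-\nabla F(q)\big|\le\beta.$$
*For an absolute constant $C_0$,*
$$\mathbb E\|\beta\|_1\le\mathrm{negl},\qquad\mathbb E\|(\tau-C_0H)^+\|_1\le\mathrm{negl},\qquad\mathbb E\|\tau\|_1\le CK\,\mathrm{OPT}.$$

*Proof.* The query counts follow from the description. The range bound holds because $\sqrt{\chi_i}>1/3$.

*Size of the marginals.* Fix $i$. Let $G^{\rm hi}=G_i(R(t_*))$, $G^{\rm lo}=G_i(R(1-t_*))$ and $a_i=\mathbb E|G^{\rm hi}|+\mathbb E|G^{\rm lo}|$. Two independent uniform sets $R,R'$ can be coupled so that both lie between $R(t_*)$ and $R(1-t_*)$. Their marginals then lie in $[G^{\rm lo},G^{\rm hi}]$, whose expected length is at most $2H_i$. Hence
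$$\mathbb E|G_i(R)|\le|h_i(\tfrac12)|+\mathbb E|G_i(R)-G_i(R')|\le3H_i,\qquad a_i\le8H_i.$$
For every set $W$, we have $t_*h_W(t_*)\le F(t_*1_W)\le\mathrm{OPT}$. Together with its reflection, this gives $\|H\|_1\le48K\,\mathrm{OPT}$.

*Overestimates.* A bit at scale $b$ has mean $\frac{\chi_*}2\mathbb E(1-e^{-|G|/b})$, where $G$ is $G^{\rm hi}$ or $G^{\rm lo}$. So the expected number $\mu$ of ones is at most $9Ka_i/b$. The flag probability is at most $(e\mu/K)^K\le(25a_i/b)^K$. Summing over the scales $b>50a_i$ gives
$$\mathbb E(b_i-100a_i)^+\le2^{-K}(B/n+Ca_i).$$
This proves both assertions about $\tau$.

*Underestimates.* Call $b$ *small* if $|G^{\rm hi}|$ or $|G^{\rm lo}|$ has probability at least $1/2$ of exceeding $b$. No $b\ge B$ is small. At a small scale, $\mu\ge4K(1-e^{-1})\ge2.5K$. By Chernoff's bound, the largest small scale, if there is one, is flagged except with probability $e^{-0.45K}$. Thus $b_i$ is small with probability at most $e^{-0.45K}$.

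*Bias.* The conditional mean of $X_i(q)$ is $\mathbb E\,\mathrm{tri}(G_i(R(q)))$, where
$$\mathrm{tri}(x)=b_i\sum_{k\ge1\text{ odd}}\frac{8(-1)^{(k-1)/2}}{\pi^2k^2}\sin\frac{k\pi x}{2b_i}.$$
This is the triangle wave of amplitude $b_i$, and it equals $x$ on $[-b_i,b_i]$. So the bias is at most $2\,\mathbb E[|G_i|\,1\{|G_i|>b_i\}]$, with $G_i=G_i(R(q))$.

Couple $R(q)$ to contain $K$ independent copies of $R(t_*)$; a two-copy version of this coupling appears in [EN26]. Then $G_i$ is at most the minimum of $K$ independent copies of $G^{\rm hi}$, so
$$\mathbb E[G_i1\{G_i>b_i\}]\le\mathbb E|G^{\rm hi}|\cdot\Pr[G^{\rm hi}>b_i]^{K-1}.$$
Reflection bounds the negative tail. We may therefore take $\beta_i=2a_i$ if $b_i$ is small, and $\beta_i=2^{2-K}a_i$ otherwise. Summing expectations completes the proof. ∎

## 5 Rigidity of nearly tight instances

Let $I=[\frac38,\frac58]$, with lower half $I_-$ and upper half $I_+$. Define
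$$\bar h=\operatorname{avg}_Ih,\qquad s=8\big(\operatorname{avg}_{I_-}h-\operatorname{avg}_{I_+}h\big),\qquad\ell(t)=\bar h-(t-\tfrac12)s.$$
Then $0\le s\le8V$, and $\ell=h$ whenever $h$ is affine. We measure the distance from tightness by
$$\varphi_1(t)=\frac{F(t)}{1-t}+h_O(t)-\mathrm{OPT},\qquad\varphi_0(t)=\frac{F(t)}t-h_{\bar O}(t)-\mathrm{OPT}.$$
Put
$$\varphi=\varphi_0+\varphi_1,\qquad\bar\varphi=\operatorname{avg}_I\varphi,\qquad\Delta=\tfrac12\mathrm{OPT}-F(\tfrac12),\qquad M_0=\bar\varphi+|\Delta|.$$
Reflection preserves $s$ and $M_0$. It replaces $h(t),\ell(t),\varphi(t)$ by $-h(1-t),-\ell(1-t),\varphi(1-t)$.

### 5.1 The diagonal gradient is nearly affine

**Lemma 5.1.** *We have $\varphi_0,\varphi_1\ge0$. For $t\in I$ and vectors $0\le q\le t\le p\le1$,*
$$0\le F(p|t)-(1-t)\mathrm{OPT}+\langle1-p,h(t)\rangle_O\le\varphi(t),\tag{5.1}$$
$$0\le F(t|q)-t\,\mathrm{OPT}-\langle q,h(t)\rangle_{\bar O}\le\varphi(t).\tag{5.2}$$
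*Moreover:*

1. *$\frac7{15}\bar\varphi+4\Delta\le\langle\sigma,\bar h\rangle\le4M_0$.*
2. *For $t\in[0,1]$, both $\ell_O(t)$ and $\ell_{\bar O}(t)$ are within $CM_0$ of $(1-2t)\mathrm{OPT}$.*
3. *For $t\in I$, $\|h(t)-\ell(t)\|_1\le C(M_0+\varphi(t))$.*

*Proof.* By (2.1), the expression in (5.1) is nonincreasing in $p\ge t$. At $p=t$ it equals $(1-t)\varphi_1(t)$. At $p=1$ it is nonnegative, by concavity and $f(N)\ge0$. This and its reflection prove $\varphi_0,\varphi_1\ge0$, (5.1) and (5.2).

Let $\rho(t)=F(t)/(t(1-t))$. Direct calculation gives
$$\varphi=\rho-2\,\mathrm{OPT}+\langle\sigma,h\rangle,\qquad\varphi_1-\varphi_0=t(1-t)\rho',\qquad\rho(\tfrac12)=2\,\mathrm{OPT}-4\Delta.$$
Hence $|\rho'|\le\frac{64}{15}\varphi$ on $I$. Integrating from $1/2$ within each half of $I$,
$$\operatorname{avg}_I|\rho-\rho(\tfrac12)|\le\tfrac{64}{15}\cdot\tfrac12\int_I\varphi=\tfrac8{15}\bar\varphi.$$
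Averaging the first identity now proves part 1.

We also have $|\rho-2\,\mathrm{OPT}|\le CM_0$ throughout $I$. Since $h_O=\varphi_1+\mathrm{OPT}-t\rho$,
$$|h_O(t)-(1-2t)\mathrm{OPT}|\le CM_0+\varphi(t)\qquad(t\in I).\tag{5.3}$$
Averaging over $I_-$ and $I_+$, and reflecting, proves part 2.

For part 3, take $t_1\le t_2\le t_3$ in $I$ with $t_2=\lambda t_1+(1-\lambda)t_3$. Let $d=\lambda h(t_1)+(1-\lambda)h(t_3)-h(t_2)$. For $W\subseteq O$, put $p=1-\frac381_W$. Concavity of $t\mapsto F(p|t)$ and (5.1) give
$$0\le F(p|t_2)-\lambda F(p|t_1)-(1-\lambda)F(p|t_3)\le\tfrac38d_W+\varphi(t_2).$$
Choose $W=\{i\in O:d_i<0\}$. Then $\sum_{i\in O}|d_i|=d_O-2d_W$, and (5.3) bounds $d_O$. With reflection, we obtain
$$\|d\|_1\le C\big(M_0+\varphi(t_1)+\varphi(t_2)+\varphi(t_3)\big).\tag{5.4}$$
By averaging, there are points
$$\alpha_0\in[\tfrac{18}{48},\tfrac{19}{48}],\quad\alpha_1\in[\tfrac{27}{48},\tfrac{28}{48}],\quad\alpha_2\in[\tfrac{29}{48},\tfrac{30}{48}]\quad\text{with }\varphi(\alpha_k)\le12\bar\varphi.\tag{5.5}$$
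Apply (5.4) to $\alpha_0,\alpha_2,t$ in sorted order. The coefficient of $h(t)$ has magnitude at least $1/2$. So $h(t)$ is within $C(M_0+\varphi(t))$, in $\ell_1$ norm, of the affine function that agrees with $h$ at $\alpha_0$ and $\alpha_2$. Averaging over $I_-$ and $I_+$ shows that this affine function is within $CM_0$ of $\ell$ on $I$. ∎

### 5.2 Consequences away from the diagonal

**Lemma 5.2.**

1. *If $|w|\le\frac18$, then $F(\frac12+w)-F(\frac12)\ge\langle w,\bar h\rangle-\frac12\langle s,w^2\rangle-CM_0$.*
2. *If $|w|\le\frac1{16}$, then $\langle\sigma,\nabla F(\frac12+w)\rangle\ge\langle\sigma,sw\rangle-CM_0$.*
3. *$\|(H-s)^+\|_1\le CKM_0$.*

*Proof.* (1) Move each coordinate from $\frac12$ toward $\frac12+w_i$ at unit speed, stopping on arrival. At time $t$ the point lies between $\frac12-t$ and $\frac12+t$. So the derivative of $F$ is at least
$$\sum_{w_i>t}h_i(\tfrac12+t)-\sum_{w_i<-t}h_i(\tfrac12-t).$$
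Replace $h$ by $\ell$ and integrate. By Lemma 5.1(3), the replacement costs at most $CM_0$.

(2) Let $x=\frac12+w$, so that $x\le\alpha_1$. By (2.1), (5.2), (5.5) and Lemma 5.1(3),
$$\sum_{i\in O}\partial_iF(x)\ge\frac{F(\alpha_2|x)-F(\alpha_1|x)}{\alpha_2-\alpha_1}\ge\mathrm{OPT}-\langle x,s\rangle_{\bar O}-CM_0.$$
Lemma 5.1(2) gives $|s_{\bar O}-2\,\mathrm{OPT}|\le CM_0$. The right side is therefore at least $-\langle w,s\rangle_{\bar O}-CM_0$. Reflection gives $-\sum_{i\in\bar O}\partial_iF(x)\ge\langle w,s\rangle_O-CM_0$. Add the two bounds.

(3) Let $0<t\le\frac12$, and let $W$ be contained in $O$ or in $\bar O$. We claim that
$$\max\{0,\,t\,h_W(t)\}\le F(t1_W)\le t\,\ell_W(0)+CM_0.\tag{5.6}$$
The first inequality follows from (2.1) and $f\ge0$. For the second, recall that the value of a concave function at $0$ is at most its linear extrapolation from $\alpha_1$ and $\alpha_2$.

If $W\subseteq\bar O$, apply this to $\alpha\mapsto F(\alpha|t1_W)$. At $\alpha_1$ and $\alpha_2$, this function is within $CM_0$ of $\alpha\,\mathrm{OPT}+t\,\ell_W(\alpha)$, by (5.2) and Lemma 5.1(3). This proves the claim in this case.

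If $W\subseteq O$, apply it to $\alpha\mapsto F(p|\alpha)$, where $p=\frac58+\frac38t1_W$. By (5.1) and Lemma 5.1(2,3),
$$F(p|0)\le\mathrm{OPT}-\langle1-p,\ell(0)\rangle_O+CM_0\le\tfrac58\mathrm{OPT}+\tfrac38t\,\ell_W(0)+CM_0.$$
Concavity between $t1_W$ and $1_O$ gives $F(p|0)\ge\frac58\mathrm{OPT}+\frac38F(t1_W)$. The claim follows.

On each side, choose $W$ to be the set where the relevant difference is positive. Then (5.6), at $t=t_*$ and at $t=\frac12$, gives
$$\|(h(t_*)-\ell(0))^+\|_1\le CKM_0,\qquad\|(-\ell(0))^+\|_1\le CM_0.$$
The reflection of the second bound is $\|\ell(1)^+\|_1\le CM_0$. Since $\ell(0)=s+\ell(1)$, we get $\|(h(t_*)-s)^+\|_1\le CKM_0$. Reflection gives the same bound with $-h(1-t_*)$ in place of $h(t_*)$. ∎

Part 3 and Theorem 4.1 compare the sampler's range with the slope $s$:
$$\mathbb E\|(\tau-C_0s)^+\|_1\le CKM_0+\mathrm{negl}.\tag{5.7}$$

## 6 Hint amplification

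The complete algorithm *registers* a list of fractional points, including $\frac12$, and rounds all of them at the end. Define the deterministic quantities
$$A=\mathbb E\max_{x\text{ registered}}F(x),\qquad M=M_0+A-F(\tfrac12)\ge M_0.$$
Any random point $x$ that is always registered satisfies $\mathbb EF(x)-F(\frac12)\le M$.

### 6.1 Algorithm description

For $\theta\ge0$ and $D\in\mathbb R$, define
$$\omega_\theta(D)=1+e^{K(D-\theta)}+e^{-K(D+\theta)},\qquad\Psi_\theta=\frac{\ln\omega_\theta}K,\qquad\psi_\theta=\Psi_\theta',\qquad\pi_\theta=1-\frac1{\omega_\theta}.$$
The response $\psi_\theta(D)\in(-1,1)$ has the sign of $D$. It is exponentially small when $|D|$ is well below $\theta$.

**Algorithm 2: $\mathsf{Amplify}(D)$, for $D\in[-1,1]^N$.** Put $\eta=1/(2K^2)$, $\nu=2K\eta^2=\eta/K$ and $T=K^3/2$. Repeat the following *epoch* $K$ times.

1. For $k=0,\dots,T-1$:
   - Set $\theta_k=\frac14+k\nu$ and $y=\psi_{\theta_k}(D)$. Register $\frac12+\frac y{16}$ and $\frac12-\frac y{32}$.
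   - Draw $u,t,t_-,t_+$ uniformly from $[0,1],I,I_-,I_+$, respectively. With fresh samples, form
   $$\hat P=X\big(\tfrac12+\tfrac{uy}{16}\big)-X(t)-\tfrac y4\big(X(t_-)-X(t_+)\big).$$
   - Set $D\leftarrow D+\eta\hat P/\tau$.
2. Set $D\leftarrow\operatorname{clip}(2D)$.

We have $|\hat P|\le\tau$. The conditional mean of $\hat P$ is within $3\beta$ of
$$P(y)=\int_0^1\nabla F\big(\tfrac12+\tfrac{uy}{16}\big)\,du-\bar h-\frac{sy}{32}.$$

### 6.2 Analysis of the amplification

**Lemma 6.1.** *Let $\theta\ge0$, $|z|\le1$, $0<K\eta\le\frac12$ and $\nu=2K\eta^2$. Then:*

1. *$(|D|-\theta)^+\le\Psi_\theta(D)\le2e^{K(|D|-\theta)}$.*
2. *$\Psi_{\theta+\nu}(D+\eta z)-\Psi_\theta(D)\le\eta z\,\psi_\theta(D)-\frac\nu8\pi_\theta(D)$.*
3. *$|\psi_{\theta+1}|\,(1-|\psi_\theta|)\le3e^{-K}$.*
4. *$\Psi_\theta\le16(\psi_\theta^2+\pi_\theta/K)+\Psi_{\theta+1}$.*

*Proof.* Put $g=e^{K(|D|-\theta)}$. Part 1 follows from $1+g\le\omega_\theta\le1+2g$.

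For part 2, let $a=K\eta$. For $|x|\le a$, we have $e^{x-2a^2}\le(1+x)e^{-a^2}\le1+x-a^2/4$. Hence the new value of $\omega$ is at most $\omega_\theta\cdot(1+az\psi_\theta-a^2\pi_\theta/4)$. Take logarithms.

Part 3 follows from $|\psi_{\theta+1}|\le ge^{-K}$ and $1-|\psi_\theta|\le3/g$.

For part 4, if $g\le4$ then $\omega_\theta\le6$, and $K\Psi_\theta\le\omega_\theta-1\le6\pi_\theta$. If $g>4$, then $|\psi_\theta|\ge1/4$, and we use $\Psi_\theta\le1+\Psi_{\theta+1}$. ∎

The field $P$ nearly preserves correlation with $\sigma$ and opposes $y$ on average. It also cannot push saturated coordinates much further outward.

**Lemma 6.2.** *There is a deterministic vector $\xi\ge0$ with $\|\xi\|_1\le CM_0$ such that, at every step of Algorithm 2:*

1. *$\langle\sigma,P(y)\rangle\ge-CM_0$.*
2. *$\mathbb E\langle y,P(y)\rangle\le-\frac1{64}\mathbb E\langle s,y^2\rangle+CM$.*
3. *$\operatorname{sgn}(y)P(y)\le\frac s{32}(1-|y|)+\xi$.*

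*Proof.* Part 1 follows by integrating Lemma 5.2(2) and using $\langle\sigma,\bar h\rangle\le4M_0$.

For part 2, we have
$$\langle y,P(y)\rangle=16\big[F(\tfrac12+\tfrac y{16})-F(\tfrac12)\big]-\langle y,\bar h\rangle-\tfrac1{32}\langle s,y^2\rangle.$$
Lemma 5.2(1), with $w=-y/32$, gives
$$-\langle y,\bar h\rangle\le32\big[F(\tfrac12-\tfrac y{32})-F(\tfrac12)\big]+\tfrac1{64}\langle s,y^2\rangle+CM_0.$$
Both points are registered, so both brackets have expectation at most $M$.

For part 3, the integrand of $P(y)$ lies between $h(\frac12+\frac u{16})$ and $h(\frac12-\frac u{16})$. Thus $|P(y)+sy/32|\le s/32+\xi$, where $\xi=16\int_I|h-\ell|$. Lemma 5.1(3) bounds $\|\xi\|_1$. ∎

**Theorem 6.3.** *Suppose that the algorithm calls both $\mathsf{Amplify}(D)$ and $\mathsf{Amplify}(-D)$, where $D$ is determined by the earlier history. Then*
$$\mathbb E|\langle\sigma,\tau D\rangle|\le CKM+\mathrm{negl}.$$
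*The constants do not depend on how $D$ was produced.*

*Proof.* Follow the call whose input has nonnegative inner product with $\tau\sigma$. This choice is determined before either call begins, so Lemma 6.2 and the bias bounds apply to the chosen call. Write $\mathcal E$ for any quantity of the form $CKM+\mathrm{negl}$.

Fix an epoch, with iterates $D^0,\dots,D^T$. Note that $\theta_T=\frac12$ and $\eta T=K/4$. Put
$$\Phi_k=\mathbb E\langle\tau,\Psi_{\theta_k}(D^k)\rangle,\qquad\Phi_k'=\mathbb E\langle\tau,\Psi_{\theta_k+1}(D^k)\rangle.$$

*The potential at the higher threshold stays small.* Since $|D^0|\le1$, Lemma 6.1(1) gives $\Phi'_0\le\mathrm{negl}$. Lemma 6.1(2,3) and Lemma 6.2(3) give
$$\Phi'_{k+1}-\Phi'_k\le\eta\big(e^{-K}\|s\|_1+\|\xi\|_1+3\,\mathbb E\|\beta\|_1\big).$$
As $\|s\|_1\le16\|H\|_1\le CK\,\mathrm{OPT}$, we obtain $\Phi'_k\le\mathcal E$ for all $k\le T$.

*The potential at the lower threshold contracts.* By Lemma 6.1(2) and Lemma 6.2(2),
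$$\Phi_{k+1}-\Phi_k\le\eta\Big(\mathcal E-\tfrac1{64}\mathbb E\langle s,y^2\rangle-\tfrac1{8K}\mathbb E\langle\tau,\pi_{\theta_k}(D^k)\rangle\Big).$$
By (5.7), replacing $s$ by $\tau/C_0$ costs at most $\mathcal E$ inside the parentheses. Lemma 6.1(4) and the bound on $\Phi_k'$ then give
$$\Phi_{k+1}\le(1-c\eta)\Phi_k+\eta\mathcal E.$$
Since $\Phi_0\le2\,\mathbb E\|\tau\|_1$ and $\eta T=K/4$, it follows that $\Phi_T\le\mathcal E$.

*The correlation doubles.* By Lemma 6.2(1), the $T$ updates reduce $\mathbb E\langle\sigma,\tau D\rangle$ by at most $\mathcal E$. Also,
$$\sigma\operatorname{clip}(2D^T)\ge2\sigma D^T-2(|D^T|-\tfrac12)^+\ge2\sigma D^T-2\Psi_{1/2}(D^T).$$
Let $m_j$ be the value of $\mathbb E\langle\sigma,\tau D\rangle$ after $j$ epochs. We have shown $m_{j+1}\ge2m_j-\mathcal E$, with the same $\mathcal E$ in every epoch. Since $m_K\le\mathbb E\|\tau\|_1$, we conclude that $m_0\le\mathcal E+2^{-K}\mathbb E\|\tau\|_1$. The last term is negligible. ∎

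## 7 The complete algorithm

### 7.1 Algorithm description

Let $J$ and $L$ be large absolute integer constants, fixed at the end of the analysis. Put
$$\kappa=\frac1{2000J},\qquad\eta_1=\frac1{4LK^2},\qquad\nu_1=2K\eta_1^2,\qquad T_1=4L^2K^3.$$
Then $\nu_1T_1=\frac12$ and $\eta_1T_1=LK$.

The algorithm runs two learners. The first follows the field of Lemma 3.2 plus a small bias $\kappa\bar h$. The second gains additional value on coordinates whose derivative is nearly constant.

**Algorithm 3: Unconstrained maximization.**

1. Compute $B$, and return $\varnothing$ if $B=0$. Calibrate, register $\frac12$, and set $D=D'=0$.
2. For $k=0,\dots,T_1-1$:
   - Set $\theta=\frac12+k\nu_1$, $y=\psi_\theta(D)$, $y'=\psi_\theta(D')$ and $r=\frac12+\frac y4$.
   - Set $w_i=Jy_i$ if $|y_i|\le\frac1{8J}$, and $w_i=0$ otherwise. Register $r+\frac{y'}8$ and $\frac12+w$.
   - Form $\hat Z$ by replacing the seven gradients in $Z(y)$ with fresh samples. Draw $t\in I$ and $u\in[0,1]$ uniformly, and update
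   $$D\leftarrow D+\eta_1\frac{\hat Z+\kappa X(t)}\tau,\qquad D'\leftarrow D'+\eta_1\frac{X(r+uy'/8)}\tau.$$
3. Draw uniform signs $\zeta\in\{\pm1\}^N$. Run $\mathsf{Amplify}$ on each of $\operatorname{clip}(D)$, $-\operatorname{clip}(D)$, $\zeta$ and $-\zeta$.
4. For every registered $x$, draw $R(x)$ and query its value. Return the best of these sets.

### 7.2 Analysis of the learners

Let $W=\{i:|\bar h_i|>8V_i\}$ and $U=\sum_{i\in W}|\bar h_i|$. Expectations involving $y,y',r$ now also average over a uniform iteration $k$.

**Lemma 7.1.** *If $L\ge3C_0$, then, with $C$ independent of $J$ and $L$:*

1. *$\mathbb E\langle\sigma-y,Z(y)+\kappa\bar h\rangle\le CM/L+\mathrm{negl}$.*
2. *$\mathbb EF(r)\le A-U/16+CM/L+\mathrm{negl}$.*
3. *$\mathbb E\langle y,\bar h\rangle\le CM/J+68J\,\mathbb E\langle V,y^2\rangle+U$.*

*Proof.* Consider one coordinate of either learner. Let its responses be $y^k$, its increments $\eta_1z^k$ with $|z^k|\le1$, and its final state $d$. Lemma 6.1(1,2) gives
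$$\eta_1\sum_ky^kz^k\ge\Psi_1(d)-\Psi_{1/2}(0)\ge(|d|-1)^+-2e^{-K/2}.\tag{7.1}$$

(1) For coordinate $i$ of the first learner, (7.1) implies
$$\eta_1\sum_k(\sigma_i-y^k)z^k\le\sigma_i\operatorname{clip}(d)+2e^{-K/2}.$$
Multiply by $\tau_i/(LK)$, sum over $i$, and take expectations. The sampling bias is negligible, and Theorem 6.3 bounds $\mathbb E\langle\sigma,\tau\operatorname{clip}(D)\rangle$.

(2) Up to the bias $\beta$, the second learner's sample has conditional mean $g=\int_0^1\nabla F(r+uy'/8)\,du$. This segment lies in $[\frac18,\frac78]^N$, so $|g-\bar h|\le V$. Also, $\langle y',g\rangle=8[F(r+y'/8)-F(r)]$.

In (7.1), use $(|d|-1)^+\ge\operatorname{sgn}(\bar h_i)d-1$ on $W$, and $(|d|-1)^+\ge0$ elsewhere. The same summation as before gives
$$8\,\mathbb E[F(r+y'/8)-F(r)]\ge\sum_{i\in W}(|\bar h_i|-V_i)-\frac{\mathbb E\tau_W}{LK}-\mathrm{negl}.$$
The sum is at least $7U/8$. On $W$ we have $s_i\le8V_i<|\bar h_i|$, so (5.7) gives $\mathbb E\tau_W\le C_0U+CKM+\mathrm{negl}$. The right side is therefore at least $U/2-CM/L-\mathrm{negl}$. Finally, $r+y'/8$ is registered, so its expected value is at most $A$.

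(3) Coordinates with $|y_i|\le\frac1{8J}$ contribute $\langle w,\bar h\rangle/J$. The point $\frac12+w$ is registered. By Lemma 5.2(1) and $s\le8V$, this contribution has expectation at most $CM/J+4J\,\mathbb E\langle V,y^2\rangle$. Every other coordinate contributes at most $|\bar h_i|$ if $i\in W$, and at most $8V_i|y_i|\le64JV_iy_i^2$ otherwise. ∎

### 7.3 Approximation guarantee and query count

*Proof of Theorem 1.1.* Put $\Gamma=A-\frac12\mathrm{OPT}$. Take expectations in Lemma 3.2, and write
$$\langle\sigma-y,Z\rangle=\langle\sigma-y,Z+\kappa\bar h\rangle-\kappa\langle\sigma,\bar h\rangle+\kappa\langle y,\bar h\rangle.$$
Now apply Lemma 7.1. The coefficient of $U$ is $\kappa/2-1/8<0$, and that of $\mathbb E\langle V,y^2\rangle$ is $34J\kappa-1/48<0$. Dropping these terms gives
$$2\Gamma\ge\frac\kappa2\langle\sigma,\bar h\rangle-C\Big(\frac\kappa J+\frac1L\Big)M-\mathrm{negl}.\tag{7.2}$$
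Choose $J$, and then $L$, so that $C(\kappa/J+1/L)\le\kappa/10$.

Since $\Gamma+\Delta=A-F(\frac12)\ge0$, we have $M\le\bar\varphi+2(\Gamma+\Delta)+|\Gamma|$. Lemma 5.1(1) therefore yields
$$\langle\sigma,\bar h\rangle\ge\tfrac7{15}\bar\varphi+4(\Gamma+\Delta)-4\Gamma\ge\tfrac25M-5|\Gamma|.$$
Substituting into (7.2) gives $2\Gamma+|\Gamma|\ge\kappa M/10-\mathrm{negl}$. For either sign of $\Gamma$, it follows that
$$\Gamma\ge cM-\mathrm{negl}.\tag{7.3}$$

The random hint $\zeta$ gives a lower bound on $M$. By Khintchine's inequality, Cauchy–Schwarz and Theorem 6.3,
$$\frac{\mathbb E\|\tau\|_1}{\sqrt{2n}}\le\mathbb E|\langle\sigma,\tau\zeta\rangle|\le CKM+\mathrm{negl}.$$
Theorem 4.1 gives $|h(t)|\le\tau/4+\beta$ on $I$, and hence $s\le4\tau+16\beta$. Lemma 5.1(2) gives $s_O\ge2\,\mathrm{OPT}-CM$. Together these imply $M\ge c\,\mathrm{OPT}/(K\sqrt n)-\mathrm{negl}$.

Given the registered points, the best rounded set has expected value at least $\max_xF(x)$. So the output has expected value at least $A$. Removing the conditioning on $B$ costs at most $(6/7)^K\mathrm{OPT}$. By (7.3),
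$$\mathbb Ef(S)\ge\Big(\frac12+\frac c{K\sqrt n}-Ce^{-cK}\Big)\mathrm{OPT}.$$

On every path, the algorithm draws $O(K^4)$ samples and registers $O(K^4)$ points. It therefore makes $O(K^4(K+\log n))$ queries. Taking $K=\Theta(\log n)$ with a large enough constant proves part 2. For part 1, take $K=\Theta(\log(1/\varepsilon))$ if $\varepsilon\ge1/n$, and use part 2 otherwise. ∎

## 8 A quantum query lower bound

The notation of this section is independent of Sections 3–7.

### 8.1 The hard family

Fix a small $\gamma>0$ with $1/\gamma$ an integer, and a large integer $R=R(\gamma)$. Let $L=\lfloor\frac12\log_2n\rfloor$ and $m=\lfloor\sqrt n\rfloor$. For $1\le j\le L$, choose disjoint groups $N_j\subseteq N$ of size $m2^{L-j}$, and put $b_j=2^jR/\gamma$.

For $i\in N_j$, set $v_i=b_j$ and $w_i=\sigma_iu_i$. Here $\sigma_i$ is a uniform sign and $u_i$ is a uniform integer in $((1-\gamma)b_j,b_j]$, all independent. Unused elements have $v_i=w_i=0$. Define
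$$f_w(S)=(v_S+w_S)\,(v_{N\setminus S}-w_{N\setminus S}).$$
This is the directed cut function with nonnegative integer arc weights $(v_i+w_i)(v_{i'}-w_{i'})$.

Put $\Lambda=v_N$. Each group has $v$-weight $\Lambda/L$. Taking $S=\{i:w_i>0\}$ shows that
$$\mathbb E\,\mathrm{OPT}\ge(2-\gamma)^2\,\frac{\Lambda^2-\sum_iv_i^2}4\ge(1-\gamma-o(1))\Lambda^2.\tag{8.1}$$
Encode a set $S$ by $z=2\cdot1_S-1$. The arithmetic–geometric mean inequality gives $f_w(S)\le\frac14(\Lambda+\langle z,w\rangle)^2\le\Lambda^2$.

Say that $z$ *solves* group $j$ if $\langle z,\sigma\rangle_{N_j}>\gamma|N_j|$. If $z$ solves at most $\gamma L$ groups, then $\langle z,w\rangle\le3\gamma\Lambda$, and so
$$f_w(S)\le\tfrac14(1+3\gamma)^2\Lambda^2.\tag{8.2}$$

### 8.2 Frequencies and unreached scales

Let $\|\xi\|$ denote the distance from a real number $\xi$ to the nearest integer. For $\lambda\in[0,1)^Q$, let
$$\mathcal D_\lambda=\{\langle\epsilon,\lambda\rangle:\epsilon\in\{0,\pm1\}^Q\}.$$
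Say that $\lambda$ *reaches* group $j$ if some $\xi\in\mathcal D_\lambda$ satisfies $1/R\le b_j\|\xi\|\le R$.

**Lemma 8.1.** *Every $\lambda\in[0,1)^Q$ reaches $O_R(Q\log(2Q))$ groups.*

*Proof.* Keep a constant fraction of the reached groups, so that their indices are at least $\log_2(2R^2)$ apart. Their witnesses $\xi_1,\dots,\xi_r$ satisfy $0<\|\xi_{l+1}\|\le\|\xi_l\|/2$. Each $\|\xi_l\|$ is the inner product of some $y_l\in\{0,\pm1\}^{2Q}$ with $(\lambda,1,\dots,1)$. After scaling this vector, we see that the polyhedron
$$\{x\ge0:\ \langle y_l-2y_{l+1},x\rangle\ge0\text{ for }l<r,\ \langle y_r,x\rangle\ge1\}$$
is nonempty. It has a vertex $x$, whose coordinates are at most $(2Q)!\,3^{2Q}$ by Cramer's rule. Hence $2^{r-1}\le\langle y_1,x\rangle\le2Q\,(2Q)!\,3^{2Q}$. ∎

Let $\mu_\pm$ be the law of a weight in group $j$, conditioned on its sign.

**Lemma 8.2.** *If $R$ is large enough in terms of $\gamma$, there is a nonnegative measure $\mu_*$ on $\mathbb Z$, of mass at most $1+\gamma^2/4$, with the following property. Suppose that $\lambda$ does not reach group $j$. Then every nonnegative function $P(x)=\sum_{\xi\in\mathcal D_\lambda}a_\xi e^{2\pi\mathrm i\xi x}$ on $\mathbb Z$ satisfies*
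$$\sum_xP(x)\mu_\pm(x)\le\sum_xP(x)\mu_*(x).$$

*Proof.* Fix a real even Schwartz function $k$ whose Fourier transform is one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. For $a\ge2$, put $k_a(x)=k(x/a)/a$ on $\mathbb Z$. By Poisson summation, its Fourier series at $\xi$ equals $\hat k(a\|\xi\|)$. In particular, $\sum_xk_a(x)=1$. Rapid decay of $k$ and $k'$ gives
$$\sum_x|x\,k_a(x)|\le Ca,\qquad\|k_a-k_a(\cdot-x)\|_1\le C|x|/a.$$

Write $b=b_j$ and $d=(\mu_+-\mu_-)/2$, and define
$$d'=d-d*k_{b/R}+d*k_{bR/2}.$$
The Fourier series of both kernels equal one when $b\|\xi\|<1/R$, and both vanish when $b\|\xi\|>R$. Hence $\sum Pd=\sum Pd'$.

Since $\|d-d(\cdot-x)\|_1\le2|x|/(\gamma b)$, we have $\|d-d*k_{b/R}\|_1\le C/(\gamma R)$. Since $d$ has sum zero and is supported in $[-b,b]$, we have $\|d*k_{bR/2}\|_1\le C/R$. So $\|d'\|_1\le\gamma^2/4$ for large $R$. Take $\mu_*=(\mu_++\mu_-)/2+|d'|$. ∎

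### 8.3 Proof of the lower bound

*Proof of Theorem 1.2.* Put $p=2\Lambda+1$. One query to $f_w$ can be simulated by four calls to an oracle that adds $w_S$ modulo $p$: compute and uncompute both $w_S$ and $w_{N\setminus S}$. In the Fourier basis, that oracle acts as
$$|S,\lambda\rangle\mapsto e^{2\pi\mathrm i\lambda w_S}|S,\lambda\rangle,\qquad\lambda\in\{0,\tfrac1p,\dots,\tfrac{p-1}p\}.$$
It is defined for every integer vector $w$.

Suppose that the simulation uses $Q\le c_\gamma\log n/\log\log n$ calls, with $c_\gamma$ sufficiently small. By Lemma 8.1, every frequency sequence reaches at most $\gamma L$ groups.

Purify the algorithm's randomness and defer its measurements. For a frequency sequence $\lambda=(\lambda_1,\dots,\lambda_Q)$, insert the projection onto $\lambda_t$ before call $t$. Let $|\phi_\lambda(w)\rangle$ be the resulting final vector. It has norm at most one, and the true final state is $\sum_\lambda|\phi_\lambda(w)\rangle$.

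Let $P_{\lambda,z}(w)$ be the squared norm of the part of $|\phi_\lambda(w)\rangle$ with output $z$. Then, for every integer $w$,
$$\sum_zP_{\lambda,z}(w)\le1,\qquad\Pr[z\mid w]\le p^Q\sum_\lambda P_{\lambda,z}(w),\tag{8.3}$$
where the second bound is Cauchy–Schwarz.

As a function of one coordinate $w_i$, the vector $|\phi_\lambda(w)\rangle$ has only subset sums of $\lambda$ as frequencies. So $P_{\lambda,z}$ is nonnegative and has its frequencies in $\mathcal D_\lambda$.

Fix $\lambda$, a group $j$ that it does not reach, and all weights outside $N_j$. Apply Lemma 8.2 to the coordinates of $N_j$ one at a time. For every choice of signs on $N_j$,
$$\mathbb E[P_{\lambda,z}(w)\mid\sigma]\le q(z):=\int P_{\lambda,z}\,d\mu_*^{\otimes N_j}.$$
The function $q$ does not depend on these signs. By (8.3), $\sum_zq(z)\le e^{\gamma^2|N_j|/4}$. By Hoeffding's inequality, a fixed $z$ solves group $j$ with probability at most $e^{-\gamma^2|N_j|/2}$. Hence
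$$\mathbb E\sum_zP_{\lambda,z}(w)\,1\{z\text{ solves }j\}\le e^{-\gamma^2m/4}.$$

If $z$ solves more than $\gamma L$ groups, then for every $\lambda$ it solves a group that $\lambda$ does not reach. By (8.3), the algorithm outputs such a $z$ with probability at most $p^{2Q}Le^{-\gamma^2m/4}$. This is $o(1)$, since $p\le n^{O_\gamma(1)}$ and $m=\lfloor\sqrt n\rfloor$.

Finally, (8.1) and (8.2) bound the algorithm's guaranteed ratio by
$$\frac{(1+3\gamma)^2}{4(1-\gamma)}+o(1).$$
This is less than $\alpha$ when $\gamma$ is small and $n$ is large. ∎
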